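\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\wH}{\widetilde H}

\title{\bf On solving absolute value equations exactly\\ in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Tang, Zheng, Chen, Yu and Han [Comput. Appl. Math. 42: 187, 2023] proved that the generalized Newton method (GNM) solves the absolute value equation $Ax-|x|=b$ exactly in $O(n)$ iterations when $A-I$ is an $M$-matrix. We show that, up to logarithmic factors, the exact solution can be found at the cost of one dense Newton iteration. Our algorithm is randomized and always correct. It uses an expected number of $O(n^\omega\log^{O(1)}n)$ arithmetic operations, where $\omega$ is any exponent of matrix multiplication. The bound involves no condition number, accuracy parameter or input length. It also holds for linear complementarity problems with $M$-matrices, and for absolute value equations with $\rho(|A^{-1}|)$ bounded away from one.
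\end{quote}

\section{Introduction}
The subject of this paper is the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|-b=0,
\end{equation}
in which $A\in\R^{n\times n}$ and $b\in\R^n$ are given and $|x|$ is taken entrywise. It is equivalent to the linear complementarity problem (LCP) and is NP-hard in general \cite{mang2007}. A survey is given in \cite{survey}.

For some classes of matrices, Mangasarian's generalized Newton method (GNM) \cite{mang2009} reaches the exact solution in a number of iterations bounded in terms of $n$ alone. Building on Brugnano and Casulli \cite{bc}, Tang et al.\ \cite{tang} proved the bound $2n+2$ when $A-I$ is an $M$-matrix, and in a related singular case. Guo \cite{guo} lowered it to $n+2$. Under contraction hypotheses in the $\infty$-norm, linear bounds are known for GNM \cite{rr} and for a single-flip rule \cite{chenxia}. In the $M$-matrix case a linear number of iterations does occur (Section~\ref{sec:example}). These results therefore leave a basic question open: is it more expensive to solve such an equation exactly than to solve one linear system?

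A linear system can be solved in $\tO(n^\omega)$ operations \cite{bh}, where $\omega<2.372$ is admissible \cite{alman} and the bound $9/4$ on the infimum has been announced \cite{openai}. For the $M$-matrix LCP, Chandrasekaran's method of 1970 \cite{chandra} takes $O(n^3)$ operations. So does Radons's signed Gaussian elimination \cite{radons} for $\|A^{-1}\|_\infty<1/2$. To our knowledge, the best exact bound otherwise available is about $O(n^{2.53})$. It comes from batching rank-one updates \cite{sank}, as was done for Gittins indices in \cite{ggk}. With batches of size $k$, that technique spends order $nk$ per pivot and at least $n^2$ per batch, so it stays at or above $n^{5/2}$ even if $\omega=2$. Fast iterative and interior point methods are also available \cite{cls,cpw,vladu,mvv}. Their cost grows with the number of correct digits, and no number of digits depending only on $n$ determines the signs of the solution.

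We prove that $\tO(n^\omega)$ expected operations suffice under either hypothesis of \cite{tang} (Theorem~\ref{thm:main}). The same holds when $\rho(|A^{-1}|)$ is bounded away from one (Theorem~\ref{thm:rho}). The obstacle is that the row and the column of each pivot are known only after the previous pivot, which prevents block elimination. We keep the pivot columns exact, but replace the pivot rows by combinations of random rows drawn in advance. The resulting error is small \emph{relative to the current residual}, however much cancellation has occurred. A Monte Carlo correction then certifies individual signs, and an amortized argument shows that $\tO(n)$ samples reveal all of them.

Several ingredients are borrowed. The hashing comes from \cite{ccf,cm}, the norm estimate from \cite{indyk}, and the subsampling from \cite{iw}; see also the samplers in \cite{jw}. Lemma~\ref{lem:pg} follows the sketch-and-solve principle \cite{sarlos}. The correction is the von Neumann--Ulam method \cite{fl}. Sketches were used to select pivots in cubic-time elimination in \cite{mg}.

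Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:main} contains the algorithms and the theorems. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} Throughout, $\|\cdot\|$ is the vector $1$-norm or the induced matrix norm, that is, the largest absolute column sum. Inequalities are entrywise, $\rho$ is the spectral radius, and $\one$ is the all-ones vector. We write $x^\pm=\max\{\pm x,0\}$ and $\mathcal D(x)=\operatorname{diag}(\operatorname{sign}x)$. For an index set $K$, the vector $x_K\in\R^n$ agrees with $x$ on $K$ and vanishes elsewhere, and $E_K$ is the matrix with columns $e_i$, $i\in K$. The symbol $\tO$ hides a fixed power of $\log n$. The number $\omega\ge2$ is any constant such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. They can then be inverted in $O(k^\omega\log 2k)$ operations \cite{bh}. An operation is an exact arithmetic operation, a comparison, or the drawing of a uniform integer from a range of polynomial size.

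\section{Preliminaries}\label{sec:pre}
By an $M$-matrix we mean a matrix $sI-P$ with $P\ge0$ and $s>\rho(P)$. If $s=\rho(P)$, it is a singular $M$-matrix. An $M$-matrix has a nonnegative inverse, which is positive in the irreducible case, and the proper principal submatrices of an irreducible singular $M$-matrix are nonsingular \cite{bp}. We work under one of the following hypotheses:
\begin{subequations}\label{eq:hyp}
\begin{align}
&(A-I)^{-1}\ge0\ \text{ and }\ (A+I)^{-1}\ge0;\label{eq:a}\\
&A-I\text{ is an irreducible singular $M$-matrix and } v^\top b<0;\label{eq:b}\\
&\rho(|A^{-1}|)<\gamma\ \text{ for a fixed constant }\gamma<1.\label{eq:c}
\end{align}
\end{subequations}
In \eqref{eq:b}, $v>0$ spans the null space of $A^\top-I$.

\begin{Remark}
Condition \eqref{eq:a} holds whenever $A-I$ is an $M$-matrix, which is the first hypothesis of \cite{tang}. Condition \eqref{eq:b} is their second hypothesis, by \cite[Proposition~12]{guo}. The other signs of $v^\top b$ are easy: there is no solution if $v^\top b>0$ \cite{tang}, and linear algebra gives one if $v^\top b=0$ \cite[Proposition~14]{guo}.
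\end{Remark}

\begin{Algorithm}[GNM \cite{mang2009}]
Given $x^0$, compute $x^{k+1}=[A-\mathcal D(x^k)]^{-1}b$ for $k=0,1,\dots$ until a solution is reached.
\end{Algorithm}

\begin{Lemma}\label{lem:form}
Under any of the hypotheses \eqref{eq:hyp}, a positive diagonal change of variables, computable in $\tO(n^\omega)$ operations, turns AVE~\eqref{eq:ave} into
\begin{equation}\label{eq:form}
x=Sf(x)+q.
\end{equation}
Under \eqref{eq:a} or \eqref{eq:b}, $f(x)=x^+$, $S\ge0$ and $\|S\|\le1$. Under \eqref{eq:c}, $f(x)=|x|$ and $\|S\|\le\gamma$. Equation \eqref{eq:form} has a unique solution $x^*$. Put $D^*=\mathcal D((x^*)^+)$ in the first two cases and $D^*=\mathcal D(x^*)$ in the third. Then $\rho(|SD^*|)<1$.
\end{Lemma}

\begin{proof}
In each case the new variable is $Vx$, where $V=\operatorname{diag}(v)$ for a vector $v>0$. In the first two cases put $P=2(A+I)^{-1}\ge0$. The AVE reads $x=Px^++(A+I)^{-1}b$, and we take $S=VPV^{-1}$.

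Under \eqref{eq:a}, let $v^\top=\one^\top(A-I)^{-1}>0$. Then $v^\top(I-P)=\one^\top(A+I)^{-1}>0$. Hence $\|S\|<1$, and the contraction principle applies.

Under \eqref{eq:b}, the null vector $v$ is found from one system of order $n-1$. Here $P>0$ and $v^\top P=v^\top$, so $S$ is positive with unit column sums. Unique solvability is \cite[Theorem~3.2]{tang}. The solution of \eqref{eq:ave} satisfies $v^\top(x-|x|)=v^\top b<0$ and so has a negative entry. The principal submatrix of $S$ on $\{i:x_i^*>0\}$ therefore has column sums below one, which gives $\rho(SD^*)<1$.

Under \eqref{eq:c}, let $v^\top=\one^\top(\gamma I-|A^{-1}|)^{-1}>0$ and $S=VA^{-1}V^{-1}$. Then $v^\top|A^{-1}|\le\gamma v^\top$, so $\|S\|\le\gamma$.
\end{proof}

From now on we work with \eqref{eq:form}. Let $C=I-SD^*$, so that $Cx^*=q$. Column $i$ of $C$ is known once the sign of $x_i^*$ is known. Our algorithms maintain a set $J$ of \emph{fixed} indices, whose signs have been determined. Its complement is always denoted by $L$. Put
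\[
C_J=CE_J,\qquad H_J=I-C_J(E_J^\top C_J)^{-1}E_J^\top .
\]

\begin{Lemma}\label{lem:H}
The matrix $H_J$ is the projection onto the vectors supported on $L$ along the range of $C_J$. It satisfies $\|H_J\|\le1$ and $H_{J'}H_J=H_{J'}$ for $J\subseteq J'$. Under \eqref{eq:a} or \eqref{eq:b}, $H_J\ge0$. Moreover,
\begin{equation}\label{eq:reduced}
H_Jq=x_L^*-H_JSf(x_L^*),
\end{equation}
and $H_Jq=0$ implies $x_L^*=0$.
\end{Lemma}

\begin{proof}
Let $G=SD^*$. Since $\rho(|G|)<1$, the block $E_J^\top C_J=I-G_{JJ}$ is nonsingular. The projection property and the product rule follow from the definition. We have $H_Je_i=e_i$ for $i\in L$, and the $(L,J)$ block of $H_J$ is $G_{LJ}(I-G_{JJ})^{-1}$. This block is nonnegative if $G$ is. In absolute value it is at most $|G_{LJ}|(I-|G_{JJ}|)^{-1}$, whose column sums are at most one because $\one^\top|G_{LJ}|\le\one^\top(I-|G_{JJ}|)$. Applying $H_J$ to $q=Cx_J^*+x_L^*-Sf(x_L^*)$ gives \eqref{eq:reduced}. If $H_Jq=0$, then $Cx^*$ lies in the range of $C_J$, and $C$ is nonsingular.
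\end{proof}

Under \eqref{eq:a} or \eqref{eq:b}, the vector $H_Jq$ agrees on $L$ with a scaled GNM iterate, namely the one that uses the known signs on $J$ and the sign $-1$ on $L$. The next lemma describes what it reveals about $x^*$.

\begin{Lemma}\label{lem:sign}
Assume \eqref{eq:a} or \eqref{eq:b}, and let $y=H_Jq$.
\begin{enumerate}
\item[(1)] $y\le x_L^*$. In particular, $y_i>0$ implies $x_i^*>0$.
\item[(2)] $\|y^--(x_L^*)^-\|\le\|y^+\|$. In particular, $y_i<-\|y^+\|$ implies $x_i^*<0$.
\item[(3)] Fixing an index with $y_i>0$ decreases no other entry of $y$. Fixing an index with $x_i^*<0$ changes no other entry of $y$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The vector subtracted in \eqref{eq:reduced} is nonnegative and has norm at most $\|(x_L^*)^+\|$. This gives (1), and also $\|y^+\|-\|y^-\|=\one^\top y\ge-\|(x_L^*)^-\|$. Since $y^-\ge(x_L^*)^-$, assertion (2) follows. For $J'=J\cup\{i\}$ we have $H_{J'}q=H_{J'}y=y-y_ie_i+y_iH_{J'}e_i$, with $H_{J'}e_i\ge0$. If $x_i^*<0$, then $e_i$ is a column of $C_{J'}$ and $H_{J'}e_i=0$.
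\end{proof}

We also need two sketching lemmas. Let $\ell$ be the least odd integer with $\ell\ge(\log_2n)^2$. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$, uniformly in the data. We assume throughout that $n$ exceeds a suitable constant, since bounded $n$ can be handled by enumerating sign patterns. We use the following form of Chernoff's bound:
\begin{equation}\label{eq:tail}
\parbox{0.8\textwidth}{if a sum of independent $[0,1]$-valued variables has mean at most $1$, then it exceeds $\ell$ with probability at most $e^{e-1-\ell}$, which is negligible.}
\end{equation}
Put $h=\lceil5\log_2n\rceil$. A \emph{depth} is a random $\nu\in\{0,\dots,h\}$ with $\Pr(\nu\ge j)=2^{-j}$ for $0\le j\le h$.

\begin{Lemma}\label{lem:norm}
There is a random $\ell\times n$ matrix $\Phi$ such that, for each $g\in\R^n$, the $\lceil\ell/5\rceil$-th largest entry of $|\Phi g|$ lies in $[\|g\|/4,\,30\|g\|]$ except with negligible probability.
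\end{Lemma}

\begin{proof}
Let the entries of $\Phi$ be independent copies of $\xi2^\nu$, where $\xi$ is a random sign and $\nu$ is an independent depth. We may assume $\|g\|=1$. Let $Y=\sum_i\xi_i2^{\nu_i}g_i$ be one entry of $\Phi g$.

Some term exceeds $30$ in modulus with probability at most $1/30$. The sum of the terms that do not has mean zero and variance at most $\sum_i g_i^2\sum_{j:\,2^j|g_i|\le30}2^j\le60$. Thus $\Pr(|Y|>30)\le1/30+60/900=0.1$.

The entries with $|g_i|\ge2^{-h}$ carry at least half of the norm. Each of them satisfies $2^{\nu_i}|g_i|\ge1/4$ with probability at least $\min\{1,2|g_i|\}$. So some term has modulus at least $1/4$ with probability at least $1-e^{-1}$, and then at least one of its two signs gives $|Y|\ge1/4$. Hence $\Pr(|Y|\ge1/4)>0.3$. Hoeffding's inequality, applied to the $\ell$ rows, completes the proof.
\end{proof}

\begin{Lemma}\label{lem:sample}
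There are a random matrix $\Phi$ with $\tO(1)$ rows and a decoder using $\tO(n)$ operations with the following property. For each $g\in\R^n$ and $\sigma\ge\|g\|$, the decoder computes from $\Phi g$, $\sigma$ and the random choices a vector $\widehat g$ such that
\[
\|\widehat g\|\le7\ell\sigma\quad\text{always},\qquad \|\E\widehat g-g\|\le n^{-3}\sigma .
\]
\end{Lemma}

\begin{proof}
Assume $\sigma>0$. Draw independent depths $\nu_1,\dots,\nu_n$. Draw also $2\ell$ independent pairs of uniformly random maps $\pi:\{1,\dots,n\}\to\{1,\dots,\ell^2\}$ and $\xi:\{1,\dots,n\}\to\{\pm1\}$. For each pair, each $j\le h$ and each value $c$, the sketch records the sum of $\xi_kg_k$ over all $k$ with $\pi(k)=c$ and $\nu_k\ge j$. Consider
\begin{equation}\label{eq:est}
g_i+\xi_i\sum_{k\ne i,\ \pi(k)=\pi(i),\ \nu_k\ge j}\xi_kg_k .
\end{equation}
This number does not depend on $\nu_i$, and it can be read from the sketch whenever $\nu_i\ge j$. Let $a_{ij}$ and $a'_{ij}$ be its medians over the first and the last $\ell$ pairs. Put $\tau_j=2^{-j}\sigma$. Let $j_i$ be the least $j\le h$ with $|a_{ij}|\ge2\tau_j$, or $\infty$ if there is none. Define
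\[
\widetilde g_i=2^{j_i}a'_{ij_i}\ \text{ if } j_i\le\nu_i,\qquad \widetilde g_i=0\ \text{ otherwise}.
\]
The decoder computes $\widetilde g_i$ by scanning $j=0,\dots,\nu_i$.

Averaging over $\nu_i$ cancels the factor $2^{j_i}$. Reversing $\xi_i$ in the last $\ell$ pairs leaves $j_i$ unchanged and negates $a'_{ij}-g_i$. Therefore
\begin{equation}\label{eq:unbiased}
\E\widetilde g_i=g_i\Pr(j_i<\infty).
\end{equation}

Let $Q=\{k:2^{\nu_k}|g_k|\ge\sigma\}$, so that $\E|Q|\le1$. By \eqref{eq:tail}, except with negligible probability,
\[
|Q|\le\ell,\qquad \sum_{k:\ |g_k|\le\tau_j,\ \nu_k\ge j}|g_k|\le\ell\tau_j\quad(0\le j\le h).
\]
Condition on such depths. Every $k\notin Q$ with $\nu_k\ge j$ has $|g_k|\le\tau_j$. The sum in \eqref{eq:est} contains an index of $Q$ with probability at most $1/\ell$. By Markov's inequality, its other terms have total modulus above $\tau_j$ with probability at most $1/\ell$. Consequently, except with negligible probability, all the medians $a_{ij}$ and $a'_{ij}$ are within $\tau_j$ of $g_i$.

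On this event, $j_i<\infty$ implies $\tau_{j_i}\le|g_i|\le6\tau_{j_i}$. The upper bound uses the minimality of $j_i$, or $|g_i|\le\sigma$ if $j_i=0$. Hence $\widetilde g$ is supported on $Q$ with entries at most $7\sigma$ in modulus, and $\|\widetilde g\|\le7\ell\sigma$. On the same event, $j_i<\infty$ whenever $|g_i|\ge3\tau_h$. So \eqref{eq:unbiased} gives $\|\E\widetilde g-g\|\le4n^{-4}\sigma$.

Set $\widehat g=\widetilde g$ if $\|\widetilde g\|\le7\ell\sigma$, and $\widehat g=0$ otherwise. Since always $\|\widetilde g\|\le n2^h\sigma$, this changes the mean by a negligible multiple of $\sigma$.
\end{proof}

\section{Main Results}\label{sec:main}
We first show that the pivot rows $E_J^\top$ may be perturbed at the price of a purely relative error.

\begin{Lemma}\label{lem:pg}
Let $\|T-E_J^\top\|\le\varepsilon\le1/4$. Then $TC_J$ is nonsingular, and $\wH=I-C_J(TC_J)^{-1}T$ satisfies $\|\wH g-H_Jg\|\le4\varepsilon\|H_Jg\|$ for all $g\in\R^n$.
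\end{Lemma}

\begin{proof}
Let $X=C_J(E_J^\top C_J)^{-1}=(I-H_J)E_J$. By Lemma~\ref{lem:H}, $\|X\|\le2$. So $TX=I+(T-E_J^\top)X$ has an inverse of norm at most $2$, and $\wH=I-X(TX)^{-1}T$. Put $r=H_Jg$. Then $g-r$ lies in the range of $C_J$ and $E_J^\top r=0$. Thus $\wH g=\wH r=r-X(TX)^{-1}(T-E_J^\top)r$, which gives the bound.
\end{proof}

This freedom allows block elimination although the pivot order is unknown. Let $N=\tO(n)$ be a power of two. Let $\Phi_1,\dots,\Phi_N$ be given in advance, each with $\tO(1)$ rows and $n$ columns. At each \emph{tick} $t=1,\dots,N$, a user receives one matrix. The user may then fix one index and supply its column of $C$, basing this choice on everything received so far. Let $J_t$ be the set of indices fixed before tick $t$.

\begin{Lemma}\label{lem:online}
There is a randomized procedure with total cost $\tO(n^\omega)$ that aborts with negligible probability and, unless it has aborted, delivers $\Phi_t\wH_t$ at tick $t$, where
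\begin{equation}\label{eq:rel}
\|\wH_tg-H_{J_t}g\|\le4\ell^{-2}\|H_{J_t}g\|\qquad\text{for all }g\in\R^n.
\end{equation}
The matrix $\wH_t$ depends only on the procedure's own random choices and on the user's choices before tick $t$.
\end{Lemma}

\begin{proof}
\emph{The perturbed rows.} Put $d=\ell^4$. For every dyadic interval $\mathcal I$ of ticks, draw in advance $d$ independent uniformly random maps from $\{1,\dots,n\}$ to a set of $d|\mathcal I|$ values. Let $\Psi_{\mathcal I}$ be the $d^2|\mathcal I|\times n$ matrix whose rows are the indicator vectors of the fibers of these maps. When $\mathcal I$ ends, let $U$ be the set of indices fixed during $\mathcal I$, and put
\[
T_{\mathcal I}=d^{-1}E_U^\top\Psi_{\mathcal I}^\top\Psi_{\mathcal I}.
\]
Column $i$ of $d(T_{\mathcal I}-E_U^\top)$ is nonnegative. Its sum counts the collisions of $i$ with $U\setminus\{i\}$ under the $d$ maps. As the definition below shows, no matrix delivered up to the end of $\mathcal I$ depends on $\Psi_{\mathcal I}$. So $U$ is independent of $\Psi_{\mathcal I}$. Given $U$ and the images of $i$, the count is a sum of independent indicators with mean at most one. By \eqref{eq:tail}, $\|T_{\mathcal I}-E_U^\top\|\le\ell^{-3}$ except with negligible probability. We check this inequality and abort if it fails.

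The binary expansion of $t-1$ splits $\{1,\dots,t-1\}$ into at most $\log_2N\le\ell$ dyadic intervals. Stack their matrices $T_{\mathcal I}$ to form $T_t$, and define
\[
\wH_t=I-C_{J_t}(T_tC_{J_t})^{-1}T_t .
\]
With $J_t$ listed in the order of fixing, $\|T_t-E_{J_t}^\top\|\le\ell^{-2}$. Lemma~\ref{lem:pg} gives \eqref{eq:rel}.

\emph{The recursion.} Let $R_{\mathcal I}$ be the stack of all $\Phi_t$ with $t\in\mathcal I$ and all $\Psi_{\mathcal I'}$ with $\mathcal I'\subsetneq\mathcal I$. It has $\tO(|\mathcal I|)$ rows. To process an interval $\mathcal I$ with first tick $a$, we assume that $R_{\mathcal I}\wH_a$ is available. This holds for the whole range of ticks because $\wH_1=I$. If $|\mathcal I|=1$, we deliver this matrix.

Otherwise let $\mathcal I_1,\mathcal I_2$ be the halves of $\mathcal I$, and let $a'$ be the first tick of $\mathcal I_2$. We process $\mathcal I_1$, whose input is a submatrix of $R_{\mathcal I}\wH_a$. Let $U$ be the set fixed during $\mathcal I_1$, and put $Y=T_{\mathcal I_1}\wH_a$. Each row of $Y$ is an average of $d$ rows of the available matrix $\Psi_{\mathcal I_1}\wH_a$. The matrix $YC_U$ is the Schur complement of $T_aC_{J_a}$ in $T_{a'}C_{J_{a'}}$, so it is nonsingular. Moreover,
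\[
\wH_{a'}=\wH_a-\wH_aC_U(YC_U)^{-1}Y .
\]
Indeed, the right side is annihilated on the left by $T_a$ and by $T_{\mathcal I_1}$, and it changes every vector by an element of the range of $C_{J_{a'}}$. These properties characterize $\wH_{a'}$. With $Z=R_{\mathcal I_2}\wH_a$, we compute $R_{\mathcal I_2}\wH_{a'}=Z-(ZC_U)(YC_U)^{-1}Y$ and process $\mathcal I_2$.

\emph{The cost.} Let $k=|\mathcal I|$. The update needs one inversion of order at most $k$ and a bounded number of products. In each product two dimensions are $\tO(k)$ and the third is $\tO(n)$. Cutting the factors into $k\times k$ blocks gives the cost $\tO(nk^{\omega-1})$, which also covers the check. There are $N/k$ intervals of length $k$. Each of the $O(\log n)$ lengths therefore costs $\tO(n^2k^{\omega-2})=\tO(n^\omega)$.
\end{proof}

The error in \eqref{eq:rel} can be much larger than a single entry of $H_Jg$, and it persists from tick to tick. It must be removed before signs can be certified. We consider three kinds of requests, each with a \emph{weight}.
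\begin{itemize}
\item \textsc{Fix} supplies the sign of $x_i^*$ for some $i\in L$ and moves $i$ into $J$. Its weight is $1$.
\item \textsc{Norm}$(g)$ returns $\sigma$ with $\|H_Jg\|\le\sigma\le480\|H_Jg\|$. Its weight is $1$.
\item \textsc{Enclose}$(g,\sigma,m)$, where $\sigma\ge\|H_Jg\|$ and $1\le m\le n$, has weight $m$. It returns vectors $z$ and $\Delta$ supported on $L$ such that
\begin{equation}\label{eq:enc}
|H_Jg-z|\le\Delta,\qquad \|\Delta_K\|\le\frac{\sigma}{4\ell^2}\quad\text{whenever }|K|\le m .
\end{equation}
\end{itemize}

\begin{Lemma}\label{lem:oracle}
Suppose that an algorithm issues requests adaptively, starting from $J=\emptyset$. Suppose that, as long as the answers are correct, its requests are valid and have total weight at most $n\ell^7$. Then, except with negligible probability, all requests are answered correctly in $\tO(n^\omega)$ operations in total.
\end{Lemma}

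\begin{proof}
Apply Lemma~\ref{lem:online} with $N$ the least power of two above $n\ell^{16}$. Each $\Phi_t$ consists of one sketch from Lemma~\ref{lem:norm} and $\ell$ sketches from Lemma~\ref{lem:sample}, all independent. Then $\Phi_t$ is independent of $\wH_t$ and of all earlier answers. It suffices to show that each request fails with negligible probability when no failure has occurred before it.

A \textsc{Fix} takes one tick. A \textsc{Norm} also takes one tick: we apply Lemma~\ref{lem:norm} to $\wH_tg$ and multiply the result by $8$. This is correct because $\|\wH_tg\|$ is within a factor $2$ of $\|H_Jg\|$.

Consider \textsc{Enclose}, with $r=H_Jg$. If $\sigma=0$, return $z=\Delta=0$. Otherwise we first show that one tick yields a vector $u$ supported on $L$ with
\begin{equation}\label{eq:u}
\|u\|\le B:=28\ell\sigma,\qquad \|\E u-r\|\le n^{-2}\sigma,
\end{equation}
where the expectation is conditional on the past and on $\wH=\wH_t$. Put $g^0=\wH g$. By \eqref{eq:rel} applied to $g-r$, we have $g^0=\wH r$. For $s=0,\dots,\ell-1$, apply Lemma~\ref{lem:sample} to $g^s$, with a fresh sketch $\Phi$ and the bound $\sigma_s=2^{1-s}\sigma$. Set
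\[
u^s=(\widehat{g^s})_L,\qquad g^{s+1}=u^s-\wH u^s .
\]
The vectors $g^s$ are never formed. Their sketches are obtained from $\Phi$ and $\Phi\wH$ in $\tO(n)$ operations. The bounds $\sigma_s$ are valid: $\|g^0\|\le2\sigma$, and since $H_Ju^s=u^s$, \eqref{eq:rel} gives $\|g^{s+1}\|\le4\ell^{-2}\cdot7\ell\sigma_s\le\sigma_{s+1}$.

Let $u=\sum_su^s$. Then $\|u\|\le B$, and telescoping gives
\[
\big(\wH(u-r)\big)_L=\sum_{s=0}^{\ell-1}(u^s-g^s_L)-g^\ell_L .
\]
The mean of the right side has norm at most $(4n^{-3}+2^{1-\ell})\sigma$. By \eqref{eq:rel}, $\|(\wH p)_L\|\ge\|p\|/2$ for every $p$ supported on $L$. Taking $p=\E u-r$ proves \eqref{eq:u}.

Now spend $M=m\ell^9$ ticks to obtain such vectors $u^{(1)},\dots,u^{(M)}$. With $\eta=\ell^{-4}$, return
\[
z=\frac1M\sum_ku^{(k)},\qquad
\Delta_i=\frac\eta M\sum_k|u_i^{(k)}|+\frac{\sigma}{n^2}+\frac{\ell B}{\eta M}\quad(i\in L).
\]
If $|K|\le m$, then $\|\Delta_K\|\le2\eta B+\sigma/n\le\sigma/(4\ell^2)$. For the first part of \eqref{eq:enc}, fix $i\in L$ and put $s_k=\eta u_i^{(k)}/B$. Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, the conditional mean of $e^{s_k-s_k^2}$ is at most $\exp(\eta(r_i+n^{-2}\sigma)/B)$. Apply Markov's inequality to the product of these variables, taken as zero after an abort. Except with probability $e^{-\ell}$, we get
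\[
\sum_k(s_k-s_k^2)\le M\eta(r_i+n^{-2}\sigma)/B+\ell .
\]
As $s_k^2\le\eta^2|u_i^{(k)}|/B$, this implies $z_i-r_i\le\Delta_i$. The same argument with $-s_k$ gives $r_i-z_i\le\Delta_i$.

At most $n\ell^{16}$ ticks are used. Each needs $\tO(n)$ operations beyond those of Lemma~\ref{lem:online}. A union bound finishes the proof.
\end{proof}

It remains to find all signs with requests of nearly linear total weight. Assume \eqref{eq:a} or \eqref{eq:b}. Like GNM, we look for positive entries of $H_Jq$. They may be hidden by many negative entries that are still too small to be fixed. We therefore cancel such entries with an explicit vector $w\ge0$.

\begin{Algorithm}\label{alg:M}
Start with $J=\emptyset$ and repeat the following \emph{stage}.
\begin{enumerate}
\item Set $w=0$ and $\sigma=\sigma_{\rm in}=\textsc{Norm}(q)$. If $\sigma=0$, stop.
\item While $\sigma>n^{-3}\sigma_{\rm in}$, perform one \emph{round} and then set $\sigma=\textsc{Norm}(q+w)$.

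A round tries the levels $m=1,2,4,\dots$ in turn. At level $m$ it computes $(z,\Delta)=\textsc{Enclose}(q+w,\sigma,m)$ and $\tau=\sigma/(\ell^2m)$, and it tests (P) and then (N). The round ends with the action of the first test that succeeds.
\begin{itemize}
\item[(P)] At least $m/2$ indices satisfy $z_i-\Delta_i\ge\tau$. Choose $\lceil m/2\rceil$ of them. For those with $w_i\ge\tau$, subtract $\tau$ from $w_i$. For the others, set $w_i=0$ and fix $i$ as positive.
\item[(N)] At least $m/2$ indices satisfy $z_i+\Delta_i\le-\ell\tau$. Add $\ell\tau$ to $w_i$ for $\lceil m/2\rceil$ of them.
\end{itemize}
\item Fix as negative every $i$ with $w_i>\sigma$.
\end{enumerate}
\end{Algorithm}

\begin{Lemma}\label{lem:count}
Assume \eqref{eq:a} or \eqref{eq:b}, and suppose that all answers are correct. Then Algorithm~\ref{alg:M} fixes only correct signs, stops with $x_L^*=0$, and issues requests of total weight $O(n\ell^6)$.
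\end{Lemma}

\begin{proof}
Write $y=H_Jq$. During step~2 the vector $w$ is nonnegative and supported on $L$, so $r:=H_J(q+w)=y+w$. In particular, $y^+\le r^+$ and $r^-\le y^-$.

\emph{The signs are correct.} An index fixed in (P) has $y_i=r_i-w_i>0$, and this remains true while the other chosen indices are fixed. An index fixed in step~3 has $w_i>\|r\|$. Hence $y_i<0$ and $y_i<-(\|r\|-|r_i|)\le-\|y^+\|$. Lemma~\ref{lem:sign} applies in both cases. It also shows that an entry of $y$ never decreases while its index is unfixed.

\emph{Failed tests.} Let $\lambda=1+\log_2n$, so that $\lambda=o(\ell)$. Suppose that $m$ entries of $r$ are at least $2\tau$. Any of them with $z_i-\Delta_i<\tau$ has $\Delta_i>\tau/2$. By \eqref{eq:enc}, the sum of $\Delta_i$ over these $m$ indices is at most $m\tau/4$, so (P) succeeds. Thus, if (P) fails at level $m$, the entries of $r^+$ of ranks $m,\dots,2m-1$ sum to at most $2m\tau=2\sigma/\ell^2$. The same argument applies to (N), with $\ell\tau$ in place of $\tau$. So if both tests fail at all levels $m\le|W|$ for an index set $W$, then
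\begin{equation}\label{eq:fail}
\|r_W^+\|\le\frac{2\lambda\sigma}{\ell^2},\qquad
\|r_W\|\le\frac{4\lambda\sigma}{\ell}\le\frac{\|r\|}4 .
\end{equation}
Since $r\ne0$ at the start of a round, taking $W=\{1,\dots,n\}$ shows that every round ends at a level $m\le n$. The round then has weight $O(m)$.

\emph{Progress within a stage.} In step~2, no change of $w$ increases any $|r_i|$, and by Lemma~\ref{lem:H} fixing an index does not increase $\|r\|$. Call a round \emph{productive} if it ends at level $m$ and fixes at least $m/4$ indices. The productive rounds of all stages have total weight $O(n)$.

Any other round decreases $\|r\|$ by at least $m\tau/4\ge\|r\|/(4\ell^2)$. At the start of a round, $\|r\|$ exceeds $n^{-3}/480$ times its value at the start of the stage. So a stage has at most $O(\ell^2\log n)\le\ell^3$ unproductive rounds. In particular, every stage ends.

\emph{Looking one stage ahead.} Consider a stage that does not stop at step~1. Let $y'$ and $y''$ be the values of $y$ after this stage and after the next one. If the next stage stops at step~1, both are zero. Let $k$ be the number of indices fixed in these two stages, and let $Z$ be the set of indices still unfixed after them.

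Step~3 leaves $\|y\|\le(n+1)\sigma\le2n\sigma$, where $\sigma$ is the last norm estimate of the stage. Hence $\|y''\|\le960n^{-2}\|y'\|$. Also $\|y'\|\le960n\|r\|$ for the vector $r$ at the start of any round of the present stage. At the start of such a round, therefore,
\[
\delta:=\|y''\|=O(\|r\|/n).
\]
Put $K=L\setminus Z$, so that $|K|\le k$. Monotonicity and Lemma~\ref{lem:sign}(1) give $y_Z\le y''\le x_Z^*$. Thus $\|y_Z^+\|\le\|(y'')^+\|$ and $\|(x_Z^*)^-\|\le\|(y'')^-\|$. With Lemma~\ref{lem:sign}(2) we obtain
\begin{equation}\label{eq:outside}
\|y_Z^+\|\le\delta,\qquad
\|y_Z^-\|\le\|(x_Z^*)^-\|+\|y_Z^+\|+\|y_K^+\|\le\delta+\|r_K^+\| .
\end{equation}

\emph{The support of $w$.} Suppose that a round ends with (N) at a level $m\ge4k$. At least $m/4$ of the chosen indices lie in $Z$, so $\|y_Z^-\|\ge\|r_Z^-\|\ge\sigma/(4\ell)$. But \eqref{eq:fail} applies to $K$, and \eqref{eq:outside} gives $\|y_Z^-\|\le\delta+2\lambda\sigma/\ell^2=o(\sigma/\ell)$. This is a contradiction. Hence each (N) round adds at most $2k$ indices to the support of $w$. Such rounds are unproductive, so the support never has more than $2k\ell^3$ elements.

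\emph{The levels.} Let $W$ be the union of $K$ and the support of $w$, so that $|W|\le3k\ell^3$. Outside $W$, the vector $r$ equals $y$ and is supported on $Z$. If all levels $m\le|W|$ failed, then \eqref{eq:fail} and \eqref{eq:outside} would give
\[
\|r\|\le2\|r_W\|+2\delta\le\|r\|/2+2\delta<\|r\| .
\]
So every round ends at a level $m\le3k\ell^3$, and in particular $k\ge1$.

The unproductive rounds of the stage thus have weight $O(k\ell^6)$. Each index is counted in $k$ for at most two stages, so these numbers sum to at most $2n$. Hence the algorithm stops, with total weight $O(n\ell^6)$. At that time $H_Jq=0$, and $x_L^*=0$ by Lemma~\ref{lem:H}.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let \eqref{eq:a} or \eqref{eq:b} hold; in particular, $A-I$ may be any $M$-matrix. There is a randomized algorithm that always returns the exact solution of AVE~\eqref{eq:ave} and uses $\tO(n^\omega)$ operations in expectation. The bound is uniform in $A$ and $b$.
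\end{Theorem}

\begin{proof}
Transform the equation by Lemma~\ref{lem:form}, and run Algorithm~\ref{alg:M} with its requests served by Lemma~\ref{lem:oracle}. By Lemma~\ref{lem:count}, except with negligible probability this determines $\mathcal D(x^*)$ in $\tO(n^\omega)$ operations. Solve $Cx=q$, which amounts to one GNM step, and check the result by substitution in \eqref{eq:form}. Restart with fresh randomness if the check fails, or if the run aborts, divides by zero, or exceeds its budget of ticks or operations. The expected number of runs is $1+o(1)$.
\end{proof}

\begin{Corollary}
Let $M\in\R^{n\times n}$ be an $M$-matrix and $c\in\R^n$. Each of the following problems can be solved exactly in $\tO(n^\omega)$ expected operations:
\begin{enumerate}
\item[(1)] the LCP $z\ge0$, $Mz+c\ge0$, $z^\top(Mz+c)=0$;
\item[(2)] the piecewise linear system $x^++Mx=c$ of \cite{bc}.
\end{enumerate}
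\end{Corollary}

\begin{proof}
For (1), write $M=s(I-P)$ with $s=\max_iM_{ii}$ and $P\ge0$. The LCP is equivalent to $x=Px^+-c/s$ with $z=x^+$. Scaling by $v^\top=\one^\top M^{-1}$ gives \eqref{eq:form} with $S\ge0$ and $\|S\|<1$. This is all that the proof of Theorem~\ref{thm:main} uses. For (2), the vector $-x$ solves AVE~\eqref{eq:ave} with $A=I+2M$ and $b=-2c$.
\end{proof}

\begin{Remark}
If $A-I$ is an $M$-matrix and $b\ge0$, the solution of AVE~\eqref{eq:ave} is $(A-I)^{-1}b$. A smaller exponent in Theorem~\ref{thm:main} would therefore give an exact solver for dense $M$-matrix linear systems that is faster than matrix multiplication. We know of no such solver.
\end{Remark}

Lemma~\ref{lem:oracle} does not use the signs of the entries of $S$. Combining it with a thresholding iteration in the spirit of sparse matching pursuit \cite{bir} gives a second result. It covers the classes $\|A^{-1}\|_\infty<1/2$ of \cite{radons,rr} and $\rho(|A^{-1}|)<1/3$ of \cite{guo}.

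\begin{Theorem}\label{thm:rho}
The conclusion of Theorem~\ref{thm:main} also holds under \eqref{eq:c}, with constants depending only on $\gamma$ and $\omega$.
\end{Theorem}

\begin{proof}
It suffices to find the signs with requests of total weight $O(n\ell)$, assuming correct answers. Write $\bar x=x_L^*$. For $w$ supported on $L$, put $g(w)=q-w+S|w|$, $r=H_Jg(w)$ and $e=\bar x-w$. By \eqref{eq:reduced}, $\|r-e\|\le\gamma\|e\|$. Hence $\sigma=\textsc{Norm}(g(w))$ satisfies
\begin{equation}\label{eq:equiv}
(1-\gamma)\|e\|\le\sigma\le960\|e\| .
\end{equation}

For an integer $k\ge1$, define a \emph{$k$-step} $w\mapsto w'$ as follows. Obtain $\sigma$ as above and $z$ from $\textsc{Enclose}(g(w),\sigma,\min\{3k,n\})$, and put $p=w+z$. Let $\theta$ be the $2k$-th largest entry of $|p|$, or $0$ if $2k>n$. Set $w_i'=\operatorname{sign}(p_i)(|p_i|-\theta)^+$. The vector $w'$ is supported on $L$ and has at most $2k$ nonzero entries, so forming $g(w')$ costs $O(nk)$.

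Let $K$ index the $k$ largest entries of $|\bar x|$, and let $K'$ index the $2k$ largest entries of $|p|$; take all indices if there are too few. Put $\delta_k=\|\bar x-\bar x_K\|$. Then
\[
|w_i'-\bar x_i|\le
\begin{cases}
|p_i-\bar x_i|+\theta, & i\in K,\\
|p_i-\bar x_i|-\theta+2|\bar x_i|, & i\in K'\setminus K,\\
|\bar x_i|, & \text{otherwise}.
\end{cases}
\]
Either $\theta=0$ or $|K'\setminus K|\ge|K|$, so the terms in $\theta$ have a nonpositive sum. Since $p-\bar x=(z-r)+(r-e)$, we get from \eqref{eq:enc} and \eqref{eq:equiv}
\begin{equation}\label{eq:contract}
\|w'-\bar x\|\le\frac{\sigma}{4\ell^2}+\gamma\|e\|+2\delta_k\le\frac{1+\gamma}2\|e\|+2\delta_k .
\end{equation}

A stage now runs as follows. Compute $\sigma_{\rm in}=\textsc{Norm}(q)$, and stop if it is zero, in which case $\bar x=0$. For $k=1,2,4,\dots$, perform $\ell$ successive $k$-steps from $w=0$ and compute $\sigma=\textsc{Norm}(g(w))$. Accept the first $k$ for which $\sigma\le n^{-2}\sigma_{\rm in}$. Then fix every $i$ with $|w_i|>\sigma/(1-\gamma)$, with the sign of $w_i$.

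By \eqref{eq:equiv} and \eqref{eq:contract}, the acceptance test is passed whenever $\delta_k\le n^{-5/2}\|\bar x\|$, and in particular when $k\ge n$. By \eqref{eq:equiv}, the fixed signs are correct, and every remaining entry of $\bar x$ has modulus at most $2\sigma/(1-\gamma)$. So a stage multiplies $\|x_L^*\|$ by $O(1/n)$, and it fixes at least one index.

Let $\kappa$ indices be fixed in a given stage and the next two, if these exist. For the given stage we then have $\delta_\kappa=O(n^{-3})\|\bar x\|$. It therefore accepts some $k<2\kappa$ and has weight $O(\kappa\ell)$. The numbers $\kappa$ sum to at most $3n$. The total weight is $O(n\ell)$, and the work outside the requests is $\tO(n^2)$. We finish as in Theorem~\ref{thm:main}.
\end{proof}

\section{An Example}\label{sec:example}
The results above are asymptotic, and we report no computations. The following example shows that Theorem~\ref{thm:main} cannot be obtained from a better iteration bound for GNM, or by reading the signs from an approximation of fixed accuracy.

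\begin{Example}
Let $A$ have $2$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere, so that $A-I$ is an $M$-matrix. For $0<t<2/3$, put $b_1=t$ and $b_i=t^i-t^{i-1}$ for $i\ge2$. The solution of AVE~\eqref{eq:ave} is $(t,t^2,\dots,t^n)^\top$.

Suppose that a GNM iterate has its first $k<n$ entries positive and the others negative. By forward substitution, the next iterate $x$ has $x_i=t^i$ for $i\le k$ and $x_{k+1}=t^{k+1}/3$. If $k+2\le n$, then $3x_{k+2}=t^{k+1}(t-2/3)<0$, and all later entries are negative as well. So from any $x^0<0$, GNM takes exactly $n+1$ iterations. Moreover, lowering $b_n$ by $2t^n$ reverses the last sign of the solution, and $t$ may be arbitrarily small.
\end{Example}

\section{Conclusions}\label{sec:conc}
For both classes of absolute value equations treated in \cite{tang}, the exact solution can be computed in $\tO(n^\omega)$ expected operations, whatever the conditioning of the data. The same holds for the $M$-matrix LCP and for $\rho(|A^{-1}|)$ bounded away from one. The bounds count exact arithmetic operations and hide large powers of $\log n$; we make no claim about bit complexity or floating-point behavior. We do not know whether the randomization can be removed, or whether Theorem~\ref{thm:rho} holds uniformly for all $\rho(|A^{-1}|)<1$.

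\end{document}
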